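\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathsf E}
\newcommand{\wg}{\widetilde\nabla}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence to the exact noise floor under composite noise in gradient: a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an $L$-smooth, $\mu$-strongly convex function when the gradient error is at most $\alpha\|\nabla f(x)\|+\delta$. No method can guarantee a residual below $\Phi=\delta^2/(2\mu(1-\alpha)^2)$, and published accelerated methods guarantee only a multiple of $\Phi$. We show that converging linearly to $\Phi$ itself is as hard as minimizing under purely relative noise of level $\sqrt\alpha$. The proof consists of two black-box reductions between deterministic methods, which lose only constants, logarithms and an arbitrarily small change of the level. As a consequence, for every $\alpha<1$ the excess over $\Phi$ can be halved in $O((L/\mu)^p)$ queries with $p<1$, and $p\to1/2$ as $\alpha\to0$. The exact floor does have a price: there are arbitrarily small $\alpha$ for which convergence to $1.01\Phi$ is polynomially faster than any convergence to $\Phi$.
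\end{abstract}

\section{Introduction}

The problem studied in this paper is
\[
\min_{x\in\R^n}f(x),\qquad f\in\F_{\mu,L},
\]
where $\F_{\mu,L}$ is the class of differentiable functions with
\[
\frac\mu2\|y-x\|^2\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\frac L2\|y-x\|^2\qquad(x,y\in\R^n).
\]
The norm is Euclidean. We write $x^*$ and $f^*$ for the minimizer and the minimum, $x^0$ for the starting point, $R=\|x^0-x^*\|$, and $\kappa=L/\mu\ge2$. A query at $x$ returns a vector $\wg f(x)$ that satisfies the composite noise condition
\begin{equation}\label{eq:noise}
\|\wg f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|+\delta,\qquad 0\le\alpha<1,\quad\delta\ge0.
\end{equation}
The case $\delta=0$ is called \emph{relative noise of level} $\alpha$. The errors are adversarial and may depend on earlier queries.

A \emph{method} is any deterministic rule that chooses queries and an output from the answers received. It knows $\mu$, $L$ and $\alpha$, and it sees no function values. We count queries only, and all bounds must hold in every dimension.

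Guarantees in this model have the form
\begin{equation}\label{eq:form}
f(\widehat x)-f^*\le(\text{floor})+O(LR^2)\exp(-N/\tau),
\end{equation}
where $\widehat x$ is the output after $N$ queries. We call $\tau$ the \emph{time constant}. The main theorem of Vasin and Gasnikov \cite[Theorem 6.1]{VG1} gives, for $\alpha\le1/3$, the time constant $O(\sqrt\kappa+\alpha\kappa)$ with the floor $O(\min\{\sqrt\kappa,1/\alpha\}\,\delta^2/\mu)$. The smallest possible floor is
\begin{equation}\label{eq:Phi}
\Phi=\frac{\delta^2}{2\mu(1-\alpha)^2}.
\end{equation}

We ask for the best time constant when the floor equals $\Phi$, constant included. The answer is expressed through the complexity of the problem without absolute noise:
\begin{equation}\label{eq:T}
T(\kappa,\beta)=\begin{array}{l}\text{the least number of queries that guarantees }\|\widehat x-x^*\|\le R/2\\ \text{under relative noise of level }\beta.\end{array}
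\end{equation}
This number is finite for $\beta<1$ and nondecreasing in both arguments. We prove that the best time constant is essentially $T(\kappa,\sqrt\alpha)$.

Section~\ref{sec:mot} explains where $\Phi$ and the square root come from. Sections~\ref{sec:rel} and~\ref{sec:con} compare our results with earlier ones. The theorems are stated in Sections~\ref{sec:up}--\ref{sec:exp} and proved in the Appendix.

\section{Motivation}\label{sec:mot}

Condition \eqref{eq:noise} arises, for instance, when a biased compressor is applied to a finite-difference gradient; see \cite[Section 2]{VG1} for both ingredients. There $\alpha$ is set by the compressor and does not shrink as $\kappa$ grows. Our main interest is therefore a fixed $\alpha$.

\subsection{The exact floor}

Both parts of the next statement follow from standard arguments; compare \cite{Polyak,AS}.

\begin{proposition}\label{prop:floor}
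Under \eqref{eq:noise}, no method guarantees a residual smaller than $\Phi$. Gradient descent attains the floor $\Phi$ with time constant $\kappa/(1-\alpha)$.
\end{proposition}

\begin{proof}
Let $r=\delta/(1-\alpha)$ and $f_\pm(x)=\frac\mu2x^2\pm rx$ on $\R$. The answer $(1-\alpha)\mu x$ has error $|\alpha f_\pm'(x)\pm\delta|$, so it is admissible for both functions. At every point, one of the two residuals is at least $r^2/(2\mu)=\Phi$.

A step of length $1/L$ changes $f$ by at most $\frac1{2L}(\|\wg f-\nabla f\|^2-\|\nabla f\|^2)$. Since $(\alpha u+\delta)^2\le\alpha u^2+(1-\alpha)r^2$, this is at most $\frac{1-\alpha}{2L}(r^2-\|\nabla f\|^2)\le-\frac{1-\alpha}\kappa(f-f^*-\Phi)$.
\end{proof}

One can also treat the absolute error as a relative one while $\|\nabla f\|\ge K\delta$, as in \cite[Section 9]{VG1}. The resulting level is $\alpha+1/K$. It tends to $1$ as the target approaches $\Phi$, so this route gives no fixed linear rate at the exact floor.

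\subsection{The square root}

Our upper bound uses \eqref{eq:noise} only through a condition of the form
\begin{equation}\label{eq:quad}
\|\wg f(x)-\nabla f(x)\|^2\le a\|\nabla f(x)\|^2+(1-a)r^2,\qquad0\le a<1.
\end{equation}

\begin{proposition}\label{prop:sqrt}
\begin{enumerate}
\item Condition \eqref{eq:noise} implies \eqref{eq:quad} with $a=\alpha$ and $r=\delta/(1-\alpha)$. It also implies \eqref{eq:quad} for each $a\in(\alpha^2,1)$, with $r^2=\frac{a\delta^2}{(a-\alpha^2)(1-a)}$.
\item Let $r=\delta/(1-\alpha)>0$ and $\mathcal B(u)=(\alpha\sqrt{r^2+u^2}+\delta)^2-r^2$. Then $\mathcal B$ is nondecreasing on $[0,\infty)$, and
\[
\mathcal B(u)\ge\max\{\alpha^2u^2,\ \alpha u^2-u^4/r^2\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The first claim of part 1 is convexity of the square. The second is the Cauchy--Schwarz inequality $(\alpha u+\delta)^2\le(au^2+\frac{a\delta^2}{a-\alpha^2})(\frac{\alpha^2}a+\frac{a-\alpha^2}a)$. For part 2, write $\mathcal B(u)=\alpha^2u^2+2\alpha(1-\alpha)r(\sqrt{r^2+u^2}-r)$ and use $\sqrt{1+s}\ge1+s/2-s^2/8$ for $s\ge0$.
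\end{proof}

Part 2 has a simple meaning. Suppose the oracle erases a gradient component of length $r$, which is what creates the floor. If the orthogonal part of the gradient has length $u\ll r$, the oracle can still distort it by $\sqrt{\mathcal B(u)}\approx\sqrt\alpha\,u$.

\section{Related Work}\label{sec:rel}

\subsection{Absolute and composite error}

\begin{itemize}
\item For the more general $(\delta,L,\mu)$ oracle, acceleration must inflate the floor \cite{DGN}. The method RE-AGM of \cite{VG1} has a trade-off of the same shape under \eqref{eq:noise}.
\item For absolute gradient errors, acceleration is compatible with an error of the optimal order \cite{JLST}; see also the discussion in \cite{GDH}.
\item Gaucher, Dieuleveut and Hendrikx \cite{GDH} obtain the accelerated rate and a floor of the optimal order under \eqref{eq:quad} with $a=O(\kappa^{-1/2})$.
\item Vasin, Tyurin and Gasnikov \cite[Theorem 3.2]{VTG} obtain the time constant $O(\sqrt\kappa+\alpha^2\kappa)$ and the floor $57\delta^2/\mu$ for $\alpha\le1/3$.
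\item The LongTails framework \cite{LT}, as reported in \cite[Remark 3.1]{VTG}, gives the time constant $O\big(\sqrt{\kappa/(1-\alpha)}+\alpha^2\kappa/(1-\alpha)\big)$ and the floor $272\,\Phi$ for all $\alpha<1$.
\end{itemize}

The last two results are the closest to ours. For fixed $\alpha>0$ their time constants are linear in $\kappa$, and neither reaches $\Phi$.

\subsection{Relative error}

The lower bound in \cite[Theorem 10.1]{VG1} rests on a reduction that its authors later found to be incorrect \cite[Remark 2.1]{VG2}, and we do not use it. We use their later result.

\begin{theorem}[{\cite[Theorem 4.1]{VG2}}]\label{thm:VG}
Let $0<\beta<1$ and $N\ge1$. There are a quadratic $f\in\F_{\mu,L}$, an affine oracle of relative level $\beta$ and a point $x^0\ne x^*$ such that every method with $x^{k+1}\in x^0+\operatorname{span}\{\wg f(x^0),\dots,\wg f(x^k)\}$ has
\[
\|x^N-x^*\|\ge R\Big(\frac{1-s}{1+s}\Big)^N,\qquad s=\Big(\frac{1-\beta}{(1+\beta)\kappa}\Big)^{\gamma},\quad\gamma=\frac\pi{\pi+2\arccos\beta}.
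\]
\end{theorem}

\subsection{Techniques}

Running a given method on proximal subproblems is the idea of Catalyst \cite{LMH}. Updating the center with the computed gradient, rather than with the computed point, comes from \cite{SS}. Our certificates are Lagrange multipliers of the kind used in performance estimation \cite{DT,THG}, here computed from the observed answers. A different black-box transfer, from exact to inexact oracles, is given in \cite{KMJB}. The lower bounds use resisting oracles \cite{NY}. The auxiliary estimates for relative noise use Zames--Falb multipliers \cite{ZF}, applied to optimization in \cite{LRP,Gannot}, and restarts on shrinking balls as in \cite{JLST}.

\section{Contribution}\label{sec:con}

\begin{itemize}
\item \textbf{Upper bound} (Theorem~\ref{thm:up} and Corollary~\ref{cor:up}). For all $\alpha<1$ and $\beta\in(\sqrt\alpha,1)$, a method that does not know $\delta$ guarantees
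\[
f(\widehat x)-f^*\le\frac{\delta^2}{2\mu(1-\alpha)^2}+2\,(f(x^0)-f^*)\exp\Big(-\frac N{C_{\alpha,\beta}\,T(\kappa,\beta)\log^2\kappa}\Big).
\]
\item \textbf{Lower bound} (Theorem~\ref{thm:low}). For $\beta<\sqrt\alpha$, every method with floor $\Phi$ has time constant $\Omega(T(\alpha\kappa/4,\beta)/\log\kappa)$, even if it knows $\delta$.
\item \textbf{Square-root law} (Theorem~\ref{thm:law}). Let $p^*(\alpha)$ be the optimal exponent of $\kappa$ at the exact floor, and $p(\beta)$ the optimal exponent under relative noise. Then $p^*(\alpha)=p(\sqrt\alpha)$ for all but countably many $\alpha$.
\item \textbf{Explicit rates} (Corollary~\ref{cor:exp}). For every $\alpha\in(0,1)$,
\[
\frac\pi{\pi+2\arccos\sqrt\alpha}\le p^*(\alpha)\le\frac\pi{\pi+\arccos\sqrt\alpha}<1,
\]
and $p^*(\alpha)\to1/2$ as $\alpha\to0$. At $\alpha=1/3$, for example, the exact floor is attained with time constant $O(\kappa^{0.77})$, while $O(\kappa^{0.62})$ is impossible.
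\item \textbf{The price of the exact floor} (Corollary~\ref{cor:sep}). For some arbitrarily small $\alpha$, raising the floor by one percent strictly lowers the optimal exponent.
\end{itemize}

\section{Reduction to relative noise}\label{sec:up}

For $0\le c<1$ put
\[
Q_c(G,g)=\|G-g\|^2-c\|G\|^2.
\]
With the rescaled answer $G=\wg f/(1-a)$, condition \eqref{eq:quad} becomes $Q_a(G,\nabla f)\le r^2$; see \eqref{eq:Q1}.

A \emph{sample} is a finite list of queried points $x$, together with their answers and with nonnegative weights that sum to $1$. The weighted mean is denoted by $\E$ or by a bar, as in $\bar x=\E x$ and $\bar G=\E G$. A mixture of samples is again a sample. Nothing here is random.

Algorithm~\ref{alg} runs a method $\mathcal A$, designed for relative noise, on answers that may violate its assumption. If $\mathcal A$ fails, then no function of the class explains these answers with relative error $\beta$. Convex duality turns this fact into weights on the queries, and such a sample is as useful as a successful run. The outer loops combine the samples into one step of length $H\asymp1/\mu$ that obeys the descent inequality of a short gradient step.

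\begin{algorithm}[ht]
\caption{Exact floor method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0$, $K$, $\mu$, $L$, numbers $0\le a<\beta^2<1$, a method $\mathcal A$ that attains $T(\cdot,\beta)$.
\State \textbf{Set} $b=\beta^2$, $\eta=\min\{(b-a)/2,\,1-b\}$, $\epsilon=1/\lceil100\eta^{-2}\rceil$.
\State \textbf{Set} $H=\eta/(4\mu)$, $J=\lceil\log_2\kappa\rceil$, $t_j=2^{-j}H$, $G=\wg f/(1-a)$.
\For{$k=0,\dots,K-1$}
\State $z_0=x^k$.
\For{$j=0,\dots,J-1$}
\State $S_j=\textsc{ProxSample}(z_j,t_j)$, \quad $z_{j+1}=z_j-\frac{t_j}2\E_{S_j}G$.
\EndFor
\State Let $S_J$ be a single query at $z_J$, and $z^+=z_J-t_JG(z_J)$.
\State Let $S$ mix $S_0,\dots,S_{J-1},S_J$ with weights $2^{-1},\dots,2^{-J},2^{-J}$.
\State $x^{k+1}=(z^++\mu H\,\E_Sx)/(1+\mu H)$.
\EndFor
\State \textbf{Output:} $x^K$.
\Statex
\Function{ProxSample}{$z,t$}
\State $V(x)=G(x)+(x-z)/t$, \quad $y_0=z$.
\For{$i=0,\dots,\epsilon^{-4}-1$}
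\State $C_i=\textsc{Certify}(V,y_i,1/(\epsilon t))$, \quad $y_{i+1}=y_i-\epsilon^2t\,\E_{C_i}V$.
\EndFor
\State \Return the uniform mixture of the samples $C_i$.
\EndFunction
\Statex
\Function{Certify}{$V,y,\lambda$}
\State $\mu'=(1-b)\lambda$, \ $\kappa'=1+L/\mu'$, \ $\omega=b(1-b)/(2\kappa'^2)$, \ $A(x)=V(x)+\lambda(x-y)$.
\State Let $n_0$ be the least integer with $\frac{1+\beta}{1-\beta}\kappa'2^{-n_0}\le\sqrt{\omega(1-b)/2}$.
\State Query $x_0=y$. From $y$, run $\mathcal A$ for $\F_{\mu',L+\mu'}$ on the answers $(1-b)A$.
\State Restart it from its output until $n_0$ runs are made. Query the last output $x_M$.
\If{$\|A(x_M)\|^2\le\frac12\omega(1-b)\|A(x_0)\|^2$}
\State \Return $x_0$ with weight $\omega$ and $x_M$ with weight $1-\omega$.
\EndIf
\State \Return $x_0,\dots,x_M$, weighted so that $\E\,Q_b(A,\nabla\Psi(x))\ge0$ for all $\Psi\in\F_{\mu',L+\mu'}$.
\EndFunction
\end{algorithmic}
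\end{algorithm}

The weights in the last line exist by Lemma~\ref{lem:cert}. They depend only on the recorded points and answers, so finding them costs no queries.

\begin{theorem}\label{thm:up}
Let $f\in\F_{\mu,L}$, let $\wg f$ satisfy \eqref{eq:quad}, and let $a<\beta^2<1$. Each iteration of Algorithm~\ref{alg} makes at most
\[
C\eta^{-8}\log^2(\kappa/\eta)\,T(\kappa,\beta)
\]
queries, where $C$ is an absolute constant, and
\[
f(x^K)-f^*-\frac{r^2}{2\mu}\le\Big(1+\frac\eta4\Big)^{-K}\Big(f(x^0)-f^*-\frac{r^2}{2\mu}\Big).
\]
\end{theorem}

Together with part 1 of Proposition~\ref{prop:sqrt}, this gives the result for composite noise.

\begin{corollary}\label{cor:up}
Under \eqref{eq:noise}, Algorithm~\ref{alg} has time constant $O(\eta^{-9}\log^2(\kappa/\eta)\,T(\kappa,\beta))$ and
\begin{enumerate}
\item the floor $\Phi$, if $a=\alpha<\beta^2$;
\item the floor $\dfrac a{(a-\alpha^2)(1-a)}\cdot\dfrac{\delta^2}{2\mu}$, if $\alpha^2<a<\beta^2$.
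\end{enumerate}
\end{corollary}

\begin{remark}
As $a$ decreases from $\alpha$ to $\alpha^2$, the floor grows from $\Phi$ and the required level falls from $\sqrt\alpha$ to $\alpha$. The floor never depends on $\kappa$. Any present or future method for relative noise can serve as $\mathcal A$, with its own query count in place of $T$.
\end{remark}

\begin{remark}
Condition \eqref{eq:quad} is itself the noise model of \cite{AS,GDH}. The floor $r^2/(2\mu)$ is exact there too, by Proposition~\ref{prop:floor} with $\alpha=a$. For $r=0$ that model is relative noise of level $\sqrt a$. So in that model the exact floor costs only constants, logarithms and an arbitrarily small increase of the level.
\end{remark}

\section{Lower Bounds}\label{sec:low}

The level $\sqrt\alpha$ in Corollary~\ref{cor:up} cannot be lowered, even if the floor is missed by a polynomially small amount.

\begin{theorem}\label{thm:low}
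Let $0\le\beta<\sqrt\alpha<1$ and $\kappa\ge4/\alpha$. There is $c=c(\alpha,\beta)>0$ with the following property. Suppose that for every dimension and every $\delta$, some method with $N$ queries guarantees
\[
f(\widehat x)-f^*\le\Phi+c\,\kappa^{-5}LR^2
\]
on $\F_{\mu,L}$ under \eqref{eq:noise}. Then $N\ge T(\alpha\kappa/4,\beta)-1$.
\end{theorem}

A guarantee \eqref{eq:form} with floor $\Phi$ meets this hypothesis with $N=O(\tau\log\kappa)$.

\section{Convergence exponents}\label{sec:exp}

Define
\[
p(\beta)=\limsup_{\kappa\to\infty}\frac{\log T(\kappa,\beta)}{\log\kappa}.
\]
Let $p^*(\alpha)$ be the infimum of those $p$ for which there is a constant $C$ such that, for all $n,\mu,L,\delta,N$, some method with $N$ queries guarantees
\[
f(\widehat x)-f^*\le\Phi+CLR^2\exp\big(-N/(C\kappa^p)\big)
\]
under \eqref{eq:noise}.

\begin{theorem}[Square-root law]\label{thm:law}
For every $\alpha\in(0,1)$,
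\[
\sup_{\beta<\sqrt\alpha}p(\beta)\le p^*(\alpha)\le\inf_{\beta>\sqrt\alpha}p(\beta).
\]
In particular $p^*(\alpha)=p(\sqrt\alpha)$ whenever $p$ is continuous at $\sqrt\alpha$, and hence for all but countably many $\alpha$.
\end{theorem}

At a fixed level $\beta>0$, the upper bounds of Section~\ref{sec:rel} give only $p(\beta)\le1$. To obtain explicit rates we feed the following auxiliary estimates into the reductions. The first is Theorem~\ref{thm:VG}, extended to all deterministic methods in the usual way.

\begin{proposition}\label{prop:rel}
For $0<\beta<1$,
\[
\textup{(a)}\ \ p(\beta)\ge\frac\pi{\pi+2\arccos\beta},\qquad\textup{(b)}\ \ p(\beta)\le\frac\pi{\pi+\arccos\beta}.
\]
Moreover, as $\beta\to0$,
\[
\textup{(c)}\ \ p(\beta)\le\frac12+O\Big(\frac{\log\log(1/\beta)}{\log(1/\beta)}\Big).
\]
\end{proposition}

\begin{corollary}\label{cor:exp}
For every $\alpha\in(0,1)$,
\[
\frac12+\frac{\sqrt\alpha}{2\pi}\le\frac\pi{\pi+2\arccos\sqrt\alpha}\le p^*(\alpha)\le\frac\pi{\pi+\arccos\sqrt\alpha}.
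\]
As $\alpha\to0$, $p^*(\alpha)\le\frac12+O\big(\frac{\log\log(1/\alpha)}{\log(1/\alpha)}\big)$.
\end{corollary}

\begin{corollary}\label{cor:sep}
There are arbitrarily small $\alpha>0$ for which the floor $1.01\Phi$ is attained with time constant $O(\kappa^q)$ for some $q<p^*(\alpha)$.
\end{corollary}

\begin{remark}[Scope]
The results concern the query complexity of deterministic methods. The factor $\eta^{-9}$ is not optimized, and Algorithm~\ref{alg} is not proposed for practical use. When $\alpha=O(\kappa^{-1/4})$, our bounds give the time constant $\kappa^{1/2+o(1)}$ at the floor $\Phi$, whereas \cite{GDH,VTG,LT} give $O(\sqrt\kappa)$ at a larger floor. We do not determine the function $p$ itself, nor the optimal exponent at a fixed multiple of $\Phi$.
\end{remark}

\appendix

\section{Auxiliary lemmas}

Let $\phi\in\F_{\mu,L}$ with $\mu\ge0$, and let $t>0$. The Moreau envelope is
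\[
\phi_t(z)=\min_x\Big\{\phi(x)+\frac1{2t}\|x-z\|^2\Big\},
\]
and the minimizer $\xi$ is the proximal point of $z$. We use the following standard facts \cite{BC}:
\[
\nabla\phi_t(z)=\nabla\phi(\xi)=\frac{z-\xi}t,\qquad\phi_t\in\F_{\mu/(1+\mu t),\,1/t},\qquad(\phi_t)_s=\phi_{t+s}.
\]
Also, $\phi_t\le\phi$, and the two functions have the same infimum and the same minimizers.

\begin{lemma}
For all vectors $G,g,Y,u$,
\begin{align}
(1-c)\,Q_c(G,g)&=\|(1-c)G-g\|^2-c\|g\|^2,\label{eq:Q1}\\
Q_c(G+Y,\,g+(1-c)Y)&=Q_c(G,g)-2c\ip gY-c(1-c)\|Y\|^2,\label{eq:Q2}\\
Q_c(G-u,\,g-u)&=Q_c(G,g)+2c\ip Gu-c\|u\|^2.\label{eq:Q3}
\end{align}
\end{lemma}

\begin{proof}
Expand $Q_c(G,g)=(1-c)\|G\|^2-2\ip Gg+\|g\|^2$.
\end{proof}

For a vector quantity $W$ on a sample, write $|W|^2=\E\|W\|^2$. For a sample and a function $\phi$, put
\begin{equation}\label{eq:not}
g=\nabla\phi(x),\qquad g^\circ=g-\bar g,\qquad\psi=\E\ip{g^\circ}x.
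\end{equation}
Since $\E g^\circ=0$, the number $\psi$ does not change when a constant vector is subtracted from $x$.

\begin{lemma}\label{lem:cut}
Let $\phi\in\F_{\mu,L}$ with $\mu\ge0$. Then $\psi\ge0$, and for every $v$,
\[
\phi(v)\ge\phi(\bar x)-\psi+\ip{\bar g}{v-\bar x}+\frac\mu2\|v-\bar x\|^2.
\]
\end{lemma}

\begin{proof}
Average the inequalities $\phi(v)\ge\phi(x)+\ip g{v-x}+\frac\mu2\|v-x\|^2$ and apply Jensen's inequality. The choice $v=\bar x$ gives $\psi\ge0$.
\end{proof}

\section{Reduction to relative noise: missing proofs}

The four lemmas of this section assume nothing about the answers, and each holds for all $\phi\in\F_{0,L}$ at once. We may therefore choose $\phi$ after the run. Throughout, $b=\beta^2$, $\eta\le\min\{b,1-b\}$ and $\epsilon=1/\lceil100\eta^{-2}\rceil$.

\begin{lemma}\label{lem:cert}
$\textsc{Certify}(V,y,\lambda)$ is well defined and makes $O(T(\kappa',\beta)\log(\kappa'/\eta))$ queries. For every $\phi\in\F_{0,L}$, its sample satisfies
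\begin{align}
\E\,Q_b(V,\nabla\phi(x))&\ge-2b\ip{\bar V}{\nabla\phi_{1/\lambda}(y)},\label{eq:C1}\\
b\lambda^2|x-y|^2&\le|V|^2.\label{eq:C2}
\end{align}
\end{lemma}

\begin{proof}
The query count follows from $n_0=O(\log(\kappa'/\eta))$. Write $A_k$ for the value of $A$ at the $k$-th query, and $\F'=\F_{\mu',L+\mu'}$. We first show that in both branches
\begin{equation}\label{eq:C0}
\E\,Q_b(A,\nabla\Psi(x))\ge-b\,\|\nabla\Psi(y)\|^2/\kappa'^2\qquad\text{for all }\Psi\in\F'.
\end{equation}

Suppose the test succeeds. Then the left side is at least
\[
\omega Q_b(A_0,\nabla\Psi(y))-\|A_M\|^2\ge\omega\Big(\frac{1-b}2\|A_0\|^2-2\ip{A_0}{\nabla\Psi(y)}\Big)\ge-\frac{2\omega}{1-b}\|\nabla\Psi(y)\|^2,
\]
which is \eqref{eq:C0}.

Suppose the test fails. Then no $\Psi\in\F'$ has $Q_b(A_k,\nabla\Psi(x_k))\le0$ for all $k$. Indeed, by \eqref{eq:Q1} the vectors $(1-b)A_k$ would be admissible answers of level $\beta$ for $\Psi$. Each run of $\mathcal A$ would halve the distance to the minimizer of $\Psi$. This would give $\|A_M\|\le\frac{1+\beta}{1-\beta}\kappa'2^{-n_0}\|A_0\|$, and the test would succeed.

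The class $\F'$ is convex, and $Q_b$ is convex in its second argument. Hence the set
\[
\{q\in\R^{M+1}:\ \text{some }\Psi\in\F'\text{ has }Q_b(A_k,\nabla\Psi(x_k))\le q_k\text{ for all }k\}
\]
is convex, and we have just seen that it misses the nonpositive orthant. A separating hyperplane gives $w\ge0$, $w\ne0$, with $\ip wq\ge0$ on this set. After normalization, $w$ gives the required weights, and \eqref{eq:C0} follows.

Now let $\xi$ be the proximal point of $y$ for $\phi_{1/\lambda}$, and let $u=\nabla\phi(\xi)=\lambda(y-\xi)$. Take
\[
\Psi(x)=\phi(x)-\ip ux+\frac{\mu'}2\|x-\xi\|^2\in\F'.
\]
Its minimizer is $\xi$, so $\|\nabla\Psi(y)\|\le\kappa'\mu'\|y-\xi\|\le\kappa'\|u\|$. With $Y=\lambda(x-\xi)$ and $g=\nabla\phi(x)$,
\[
A=(V-u)+Y,\qquad\nabla\Psi(x)=(g-u)+(1-b)Y,\qquad\ip{g-u}Y\ge0.
\]
Substituting into \eqref{eq:C0} and using \eqref{eq:Q2} and \eqref{eq:Q3}, we obtain
\[
\E\,Q_b(V,g)+2b\ip{\bar V}u\ge b(1-b)|Y|^2.
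\]
This proves \eqref{eq:C1}. The choice $\phi=0$ gives \eqref{eq:C2}.
\end{proof}

The next lemma shows that \textsc{ProxSample} makes an approximate proximal step. Its two defects are $\psi$ and the residual $\rho$ below, and both are paid for by the noise bound with coefficient exactly one.

\begin{lemma}\label{lem:prox}
Let $0\le c\le b-\eta$. Consider the sample returned by $\textsc{ProxSample}(z,t)$, and put $\rho=\bar G+(\bar x-z)/t$. For every $\phi\in\F_{0,L}$, in the notation \eqref{eq:not},
\begin{align}
\|\bar G-\bar g\|^2+\frac{2\psi}t+2\|\rho\|^2&\le\E\,Q_c(G,g)+(c+\eta)\|\bar G\|^2,\label{eq:P1}\\
|x-z|&\le t|G|.\label{eq:P2}
\end{align}
The procedure calls \textsc{Certify} $O(\eta^{-8})$ times, with $\kappa'\le1+Lt/100$.
\end{lemma}

\begin{proof}
The last claim holds because $\kappa'=1+\epsilon Lt/(1-b)$. Put $X=(x-z)/t$, so that $V=G+X$ and $\bar V=\rho$. Let $\lambda=1/(\epsilon t)$, $h=\epsilon^2t$, $m=\epsilon^{-4}$ and $V_i=\E_{C_i}V$. On the part $C_i$ of the sample, let $y$ stand for $y_i$.

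\emph{Step 1.} Expand $\|y_{i+1}-z\|^2$, sum over $i$, and use $y_m-z=-mh\rho$. This gives
\[
2\E\ip V{y-z}\le h|V|^2-mh\|\rho\|^2.
\]
By \eqref{eq:C2}, $\E\ip V{x-y}\le|V|^2/(\lambda\sqrt b)$. Since $\epsilon^2+2\epsilon/\sqrt b\le\eta/2$, we get
\begin{equation}\label{eq:S1}
2\E\ip VX\le\frac\eta2|V|^2-\epsilon^{-2}\|\rho\|^2.
\end{equation}
In particular $|G|^2=|V|^2-2\E\ip VX+|X|^2\ge|X|^2$, which is \eqref{eq:P2}.

\emph{Step 2.} Let $\chi=\phi-\ip{\bar g}\cdot$, whose gradient on the sample is $g^\circ$. Put $D=|V-g^\circ|^2$. Lemma~\ref{lem:cut} gives $\chi(\bar x)-\inf\chi\le\psi$, and hence
\[
\chi_{1/\lambda}(z)-\inf\chi\le\psi+\frac{\lambda t^2}2|X|^2.
\]
The envelope $\chi_{1/\lambda}$ is $\lambda$-smooth, so
\[
h\ip{V_i}{\nabla\chi_{1/\lambda}(y_i)}\le\chi_{1/\lambda}(y_i)-\chi_{1/\lambda}(y_{i+1})+\frac{\lambda h^2}2\|V_i\|^2.
\]
Average \eqref{eq:C1} for $\chi$ over $i$, and use these two bounds and $b\le1$:
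\[
D-b|V|^2\ge-\frac{2\epsilon^2\psi}t-\epsilon|X|^2-\epsilon|V|^2.
\]
Moreover, $2\psi/t=2\E\ip{g^\circ}X\le2(\sqrt D+|V|)|X|\le D+|V|^2+2|X|^2$. Substituting this and dividing by $1+\epsilon^2$, we obtain
\begin{equation}\label{eq:S2}
D\ge(b-3\epsilon)|V|^2-2\epsilon|X|^2.
\end{equation}

\emph{Step 3.} Let $W=\E\,Q_c(G,g)-\|\bar G-\bar g\|^2+\|\bar G\|^2-2\psi/t$. Expanding the squares gives
\[
W=(1-c)|G|^2-2\E\ip V{g^\circ}+|g^\circ|^2=D-c|V|^2+(1-c)\big(|X|^2-2\E\ip VX\big).
\]
By \eqref{eq:S1} and \eqref{eq:S2},
\begin{align*}
W&\ge\big(b-c-3\epsilon-\tfrac\eta2\big)|V|^2+(1-c-2\epsilon)|X|^2+(1-c)\epsilon^{-2}\|\rho\|^2\\
&\ge\big(1-c-\tfrac\eta2\big)\|\bar X\|^2+\epsilon^{-1}\|\rho\|^2.
\end{align*}
Finally, $\bar G=\rho-\bar X$ gives $\|\bar G\|^2\le(1+\frac\eta2)\|\bar X\|^2+(1+\frac2\eta)\|\rho\|^2$. We have $(1-c-\eta)(1+\frac\eta2)\le1-c-\frac\eta2$ and $3+\frac2\eta\le\epsilon^{-1}$. Therefore $W\ge(1-c-\eta)\|\bar G\|^2+2\|\rho\|^2$, which is \eqref{eq:P1}.
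\end{proof}

\begin{lemma}\label{lem:half}
In the setting of Lemma~\ref{lem:prox},
\[
\phi_{t/2}\Big(z-\frac t2\bar G\Big)\le\phi_t(z)+\frac t4\,\E\,Q_c(G,g).
\]
\end{lemma}

\begin{proof}
Let $\xi$ be the proximal point of $z$ for $\phi_t$, and $u=(z-\xi)/t$. Then
\[
\phi(\xi)=\phi_t(z)-\frac t2\|u\|^2,\qquad\bar x-\xi=t(u+\rho-\bar G),\qquad z-\frac t2\bar G-\frac{\xi+\bar x}2=\frac t2(u-\rho).
\]
Lemma~\ref{lem:cut} gives $\phi(\bar x)\le\phi(\xi)+\psi+\ip{\bar g}{\bar x-\xi}$. Use the trial point $(\xi+\bar x)/2$ in the definition of $\phi_{t/2}$, and convexity:
\begin{align*}
\frac4t\Big(\phi_{t/2}\big(z-\tfrac t2\bar G\big)-\phi_t(z)\Big)
&\le-2\|u\|^2+\frac{2\psi}t+2\ip{\bar g}{u+\rho-\bar G}+\|u-\rho\|^2\\
&=\|\bar G-\bar g\|^2+\frac{2\psi}t+2\|\rho\|^2-\|\bar G\|^2-\|u+\rho-\bar g\|^2.
\end{align*}
Now apply \eqref{eq:P1} and $c+\eta\le1$.
\end{proof}

\begin{lemma}\label{lem:epoch}
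Consider one iteration of Algorithm~\ref{alg} with its sample $S$, and let $c=a+\eta$. Then $z^+=z_0-H\bar G$ and $|x-z_0|\le2H|G|$. For every $\phi\in\F_{0,L}$,
\begin{equation}\label{eq:long}
\phi(z^+)\le\phi(z_0)+\frac H2\,\E\,Q_c(G,\nabla\phi(x)).
\end{equation}
\end{lemma}

\begin{proof}
The weights of the samples $S_j$ in $S$ are the step sizes divided by $H$. This gives the formula for $z^+$, and also $\|z_j-z_0\|\le H\,\E\|G\|\le H|G|$ for all $j$. Together with \eqref{eq:P2}, it yields $|x-z_0|\le2H|G|$.

For the last step, write $t=t_J$, $G=G(z_J)$ and $g=\nabla\phi(z_J)$. We have $Lt\le\eta\le1-c$. Convexity gives $\phi_t(z_J)\ge\phi(z_J)-\frac t2\|g\|^2$. By smoothness,
\[
\phi(z^+)\le\phi(z_J)-t\ip gG+\frac{t(1-c)}2\|G\|^2\le\phi_t(z_J)+\frac t2Q_c(G,g).
\]
Since $c\le b-\eta$, Lemma~\ref{lem:half} applies for $j=0,\dots,J-1$. Add all these inequalities and use $\phi_H(z_0)\le\phi(z_0)$.
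\end{proof}

Inequality \eqref{eq:long} contains no explicit descent term. One appears when we apply it to a linear tilt of $f$.

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Use the notation \eqref{eq:not} for $f$ and the sample $S$. Put $s=1-\eta/2$, and apply \eqref{eq:long} to $\phi=s(f-\ip{\bar g}\cdot)$. Since $z^+-z_0=-H\bar G$,
\[
\frac2H\big(f(z^+)-f(z_0)\big)\le\frac{1-c}s|G|^2-2\E\ip Gg+s|g^\circ|^2.
\]
We have $(1-c)/s\le1-a-\eta/2$. By \eqref{eq:quad} and \eqref{eq:Q1},
\[
(1-a)|G|^2-2\E\ip Gg+|g^\circ|^2+\|\bar g\|^2=\E\,Q_a(G,g)\le r^2.
\]
Therefore
\begin{equation}\label{eq:desc}
\frac2H\big(f(z^+)-f(z_0)\big)\le r^2-\|\bar g\|^2-\frac\eta2\big(|g^\circ|^2+|G|^2\big).
\end{equation}

Lemma~\ref{lem:cut} with $v=x^*$ gives $2\mu(f(\bar x)-f^*)\le\|\bar g\|^2+2\mu\psi$. By Lemma~\ref{lem:epoch} and $\mu H=\eta/4$,
\[
2\mu\psi\le4\mu H|g^\circ||G|\le\frac\eta2\big(|g^\circ|^2+|G|^2\big).
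\]
So \eqref{eq:desc} implies
\[
f(z^+)-f^*+\mu H\big(f(\bar x)-f^*\big)\le f(x^k)-f^*+\mu H\,\frac{r^2}{2\mu}.
\]
By convexity, the left side is at least $(1+\mu H)(f(x^{k+1})-f^*)$. Hence
\[
f(x^{k+1})-f^*-\frac{r^2}{2\mu}\le\frac1{1+\eta/4}\Big(f(x^k)-f^*-\frac{r^2}{2\mu}\Big).
\]
One iteration calls \textsc{Certify} $O(\eta^{-8}\log\kappa)$ times, always with $\kappa'\le1+LH/100\le\kappa$. Lemma~\ref{lem:cert} gives the query count.
\end{proof}

\section{Lower bounds: missing proofs}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $L_0=\alpha L/4$ and $f\in\F_{\mu,L_0}$, with an oracle of relative level $\beta$. Assume $x^0=0$. We halve the distance to $x^*$ with $N+1$ queries.

Query $0$ and set $\varrho=\|\wg f(0)\|/((1-\beta)\mu)$. If $\varrho=0$, then $x^*=0$ and we stop. Otherwise
\begin{equation}\label{eq:rho}
\mu\|x^*\|\le\|\nabla f(0)\|\le\mu\varrho\le\frac{2L_0}{1-\beta}\|x^*\|.
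\end{equation}
Put $r=3L_0\varrho/\sqrt{\alpha-\beta^2}$ and $\delta=(1-\alpha)r$. Then $\Phi=r^2/(2\mu)$.

\emph{Step 1: a penalty for distant queries.} Let
\[
\Lambda(x)=\frac{3L_0}{2\alpha}(\|x\|-\varrho)_+^2,\qquad\widehat f=f+\Lambda.
\]
Then $\widehat f\in\F_{\mu,L}$, and $\widehat f$ has the same minimizer and minimum as $f$. For $\|x\|\ge\varrho$ we have $\ip{\nabla f(x)}x\ge\mu\|x\|^2-\mu\varrho\|x\|\ge0$. So $\ip{\nabla f}{\nabla\Lambda}\ge0$ everywhere, and $\|\nabla\widehat f\|\ge\max\{\|\nabla f\|,\|\nabla\Lambda\|\}$. We claim that
\begin{equation}\label{eq:budget}
\beta^2\|\nabla f(x)\|^2\le\mathcal B\big(\|\nabla\widehat f(x)\|\big)\qquad\text{for all }x.
\end{equation}

Let $u=\|\nabla f(x)\|\le L_0(\varrho+\|x\|)$, and recall part 2 of Proposition~\ref{prop:sqrt}. If $\|x\|\le2\varrho$, then $u^2\le(\alpha-\beta^2)r^2$, so
\[
\beta^2u^2\le\alpha u^2-u^4/r^2\le\mathcal B(u)\le\mathcal B(\|\nabla\widehat f(x)\|).
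\]
If $\|x\|\ge2\varrho$, then $u\le3L_0(\|x\|-\varrho)=\alpha\|\nabla\Lambda(x)\|\le\alpha\|\nabla\widehat f(x)\|$, and \eqref{eq:budget} follows again.

\emph{Step 2: a hidden direction.} For $v\in\R^{N+2}$ with $\|v\|=r$, define
\[
F_v(x,s)=\widehat f(x)+\frac\mu2\|s\|^2+\ip vs,\qquad(x,s)\in\R^n\times\R^{N+2}.
\]
Then $F_v\in\F_{\mu,L}$. Its minimizer is $(x^*,-v/\mu)$, and its minimum is $f^*-\Phi$.

Run the assumed method from the origin, and answer each query $(x,s)$ by
\[
\big(\wg f(x)+\nabla\Lambda(x),\ \mu s\big).
\]
Let $(\widehat x,\widehat s)$ be its output. The run does not depend on $v$, so we may now fix $v$ orthogonal to $\widehat s$ and to the $s$-parts of all $N$ queries. At each query $\|\nabla F_v\|^2\ge\|\nabla\widehat f(x)\|^2+r^2$. By \eqref{eq:budget}, the squared error of the answer is at most
\[
\beta^2\|\nabla f(x)\|^2+r^2\le\mathcal B(\|\nabla\widehat f(x)\|)+r^2\le(\alpha\|\nabla F_v\|+\delta)^2.
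\]
Thus all the answers satisfy \eqref{eq:noise} for $F_v$.

\emph{Step 3: the conclusion.} Since $v\perp\widehat s$, we have $F_v(\widehat x,\widehat s)\ge f(\widehat x)$. The assumed guarantee therefore gives
\[
\frac\mu2\|\widehat x-x^*\|^2\le f(\widehat x)-f^*\le c\,\kappa^{-5}L\Big(\|x^*\|^2+\frac{r^2}{\mu^2}\Big).
\]
By \eqref{eq:rho}, $r/\mu\le\kappa^2\|x^*\|/\big((1-\beta)\sqrt{\alpha-\beta^2}\big)$. With $c=(1-\beta)^2(\alpha-\beta^2)/16$ we obtain $\|\widehat x-x^*\|\le\|x^*\|/2$.
\end{proof}

\section{Convergence exponents: missing proofs}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The upper bound is part 1 of Corollary~\ref{cor:up}, because $f(x^0)-f^*\le LR^2/2$. For the lower bound, let $p>p^*(\alpha)$ and $\beta<\sqrt\alpha$. The hypothesis of Theorem~\ref{thm:low} holds with $N=O(\kappa^p\log\kappa)$, so $p(\beta)\le p$. A monotone function has at most countably many discontinuities.
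\end{proof}

Corollary~\ref{cor:exp} follows from Theorem~\ref{thm:law} and Proposition~\ref{prop:rel}. Its first inequality uses $\arccos\beta\le\pi/2-\beta$.

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Apply part 2 of Corollary~\ref{cor:up} with $a=\alpha^{1.9}$ and $\beta=\alpha^{0.9}$. For small $\alpha$ the floor is at most $1.01\Phi$, and every exponent $q>p(\alpha^{0.9})$ is attained.

If the claim were false, then for all small $\alpha$ we would have $p(\alpha^{0.6})\le p^*(\alpha)\le p(\alpha^{0.9})$. So $p(\beta)\le p(\beta^{3/2})$ for all small $\beta$. Iterating and using Proposition~\ref{prop:rel}(c) gives $p(\beta)\le1/2$, contrary to Proposition~\ref{prop:rel}(a).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rel}(a)}

Take the instance of Theorem~\ref{thm:VG}, translated so that $x^0=0$. Let $\{0\}=K_0\subset K_1\subset\cdots$ be the Krylov spaces of its affine oracle. The oracle maps $K_{k-1}$ into $K_k$, and the theorem bounds $\operatorname{dist}(x^*,K_N)$ from below.

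For an isometric embedding $U$ into a space of large dimension, consider
\[
f(U^\top x)+\frac\mu2\|x-UU^\top x\|^2\quad\text{with answers}\quad U\wg f(U^\top x)+\mu(x-UU^\top x).
\]
This function is in $\F_{\mu,L}$, and the answers have level $\beta$. Define $U$ on $K_k\ominus K_{k-1}$ only after the $k$-th query, with range orthogonal to all queries so far. At the end, define it on $K_N^\perp$, with range orthogonal to all queries and to the output.

Then $U^\top$ maps the $k$-th query into $K_{k-1}$, so each answer is determined when it is needed. Also $U^\top\widehat x\in K_N$, so $\|\widehat x-Ux^*\|\ge\operatorname{dist}(x^*,K_N)$. Hence $T(\kappa,\beta)=\Omega(\kappa^\gamma)$. \qed

\subsection{Proof of Proposition~\ref{prop:rel}(b)}

Fix $0<\nu<\frac1\pi\arccos\beta$. Write $(1-w)^\nu=\sum_j\gamma_jw^j$ and $(1-w)^{-\nu}=\sum_jm_jw^j$. Put
\[
c=\frac12\cos(\pi\nu)\cos(\pi\nu+\arcsin\beta)>0,\quad h=\frac c{2L},\quad\theta^{1+\nu}=\frac{ch\mu(1-\beta)^2}2,\quad q=\sqrt{1-\theta}.
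\]
For $k=0,\dots,N$, run the momentum method
\[
x_{k+1}=x_k-hv_k,\qquad v_k=\sum_{j=0}^km_jq^{2j}\,\wg f(x_{k-j}).
\]
Set $v_k=0$ for all other integers $k$, and extend $x_k$ accordingly. Write $g_k=\nabla f(x_k)$, $F_k=f(x_k)-f^*$ and $u_k=\sum_{j\ge0}\gamma_jv_{k+j}$.

\emph{Step 1.} We have $\gamma_0=1$. For $j\ge1$ the numbers $\gamma_j$ are negative and increase to $0$. Hence
\[
-hu_k=(x_{k+1}-x_k)+\sum_{j\ge1}(\gamma_{j+1}-\gamma_j)(x_{k+1}-x_{k+j+1}),
\]
with nonnegative coefficients. Take the inner product with $g_{k+1}$. For the first term use $\ip{g_{k+1}}{x_{k+1}-x_k}\ge F_{k+1}-F_k+\frac1{2L}\|g_{k+1}-g_k\|^2$, and for the others use convexity. This gives
\begin{equation}\label{eq:ZF}
\begin{aligned}
\sum_{j\ge0}\gamma_j(F_{k+j+1}-F_{k+j})&\le-h\ip{g_{k+1}}{u_k}-\frac{\|g_{k+1}-g_k\|^2}{2L}\\
&\le-h\ip{g_k}{u_k}+\frac{Lh^2}2\|u_k\|^2.
\end{aligned}
\end{equation}

\emph{Step 2.} Work in $\ell^2(\mathbb Z;\R^n)$. Let $\widehat v$, $\widehat g$ and $\widehat G$ have entries $q^{-k}v_k$, $q^{-k}g_k$ and $q^{-k}\wg f(x_k)$ for $0\le k\le N$, and zero entries otherwise. Let $\Gamma$ be convolution with $(\gamma_jq^j)_{j\ge0}$. Then $\Gamma\widehat v$ agrees with $\widehat G$ for $k\le N$. The sequence $y=\Gamma^*\widehat v$ has entries $q^{-k}u_k$ and vanishes for $k>N$.

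The symbol $(1-qe^{i\omega})^\nu$ of $\Gamma$ has argument at most $\pi\nu/2$ in absolute value. By Parseval's identity,
\[
\|\widehat G\|\le\|\Gamma\widehat v\|=\|y\|,\qquad\ip{\widehat G}y=\ip{\Gamma\widehat v}{\Gamma^*\widehat v}\ge\cos(\pi\nu)\|y\|^2.
\]
So the angle between $\widehat G$ and $y$ is at most $\pi\nu$. Since $\|\widehat G-\widehat g\|\le\beta\|\widehat g\|$, the angle between $\widehat g$ and $\widehat G$ is at most $\arcsin\beta$, and
\[
\tfrac12\cos(\pi\nu)\|y\|\le\|\widehat g\|\le\|y\|/(1-\beta).
\]
The triangle inequality for angles gives $\ip{\widehat g}y\ge c\|y\|^2$.

\emph{Step 3.} Multiply \eqref{eq:ZF} by $q^{-2k}$ and sum over all integers $k\le N$. We have $\sum_j\gamma_jq^{2j}=\theta^\nu$, and $g_k=g_0$ for $k<0$. Therefore
\[
\theta^\nu\Big(q^{-2N}F_{N+1}-F_0-\theta\sum_{k=1}^Nq^{-2k}F_k\Big)\le-\frac{3ch}4\|y\|^2+\frac h{\sqrt\theta}\|g_0\|\,\|y\|.
\]
Since $F_k\le\|g_k\|^2/(2\mu)$, the choice of $\theta$ gives $\theta^{1+\nu}\sum_{k=1}^Nq^{-2k}F_k\le\frac{ch}4\|y\|^2$. Maximizing over $\|y\|$ and using $\|g_0\|^2\le2LF_0$, we get $\theta^\nu(q^{-2N}F_{N+1}-F_0)\le F_0/(2\theta)$. Thus
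\[
F_{N+1}\le2\theta^{-2}(1-\theta)^NF_0,
\]
and $T(\kappa,\beta)=O(\kappa^{1/(1+\nu)}\log\kappa)$. Let $\nu$ increase to $\frac1\pi\arccos\beta$. \qed

\subsection{Proof of Proposition~\ref{prop:rel}(c)}

We use the following consequence of \cite[Section 2]{dA}. Let $P$ be convex and $\Lambda$-smooth on a ball of radius $\varrho$, and let its gradient be known there up to an error of norm $e$. Then $N$ steps of the fast gradient method minimize $P$ over the ball to accuracy $O(\Lambda\varrho^2/N^2+e\varrho)$, with an absolute constant. The method does not need to know $e$.

We build oracles for Moreau envelopes in two ways. The first is cheap but multiplies the level by a constant. The second is expensive but barely changes the level.

\begin{lemma}\label{lem:cheap}
There is an absolute constant $C_0$ with the following property. Let $F\in\F_{0,\Lambda}$ have an oracle of relative level $\sigma>0$. Let $B\ge2$ and $C_0\sigma B\le1$. Then one answer of level $C_0\sigma$ for $F_{B/\Lambda}$ can be computed with $O(\sqrt B\log(1/\sigma))$ queries.
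\end{lemma}

\begin{proof}
Let $s=B/\Lambda$, let $\xi$ be the proximal point of $z$, and put $d=\|z-\xi\|$. We have $\|\nabla F(x)\|\le(d+B\|x-\xi\|)/s$ for all $x$, and $\|\nabla F(z)\|\ge d/s$. If $\wg F(z)=0$, then $d=0$ and we return $0$. Otherwise start with $v=z$ and $\varrho=2s\|\wg F(z)\|\in[d,4(1+B)d]$.

Suppose $\|v-\xi\|\le\varrho$. Apply the cited method to $F+\frac1{2s}\|\cdot-z\|^2$ on the ball with center $v$ and radius $\varrho$. By strong convexity, its output $v^+$ satisfies
\[
\|v^+-\xi\|^2\le C_1\big(B\varrho^2/N^2+\sigma B\varrho^2+\sigma d\varrho\big),
\]
with an absolute constant $C_1\ge1$. Put $K=12C_1$, $C_0=4K$ and $N=\lceil\sqrt{KB}\rceil$. If $\varrho\ge K\sigma d$, then $\|v^+-\xi\|\le\varrho/2$.

Replace $(v,\varrho)$ by $(v^+,\varrho/2)$ until $\varrho<2K\sigma\|z-v\|$. Before this happens, $K\sigma d\le K\sigma(\|z-v\|+\varrho)\le\varrho$, so every round is valid. It happens at the latest when $\varrho\le K\sigma d/2$, that is, after $O(\log(1/\sigma))$ rounds. At that moment $\|v-\xi\|\le2K\sigma(d+\|v-\xi\|)$, so $\|v-\xi\|\le C_0\sigma d$. Return $(z-v)/s$.
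\end{proof}

\begin{lemma}\label{lem:square}
If $k\ge2$, $a\ge0$, $\eta>0$ and $a+2\eta\le1$, then
\[
T(k^2,\sqrt a)\le C\eta^{-8}\log(k/\eta)\,T(k,\sqrt{a+\eta})^2.
\]
\end{lemma}

\begin{proof}
Let $\kappa=k^2$ and $t=1/(\mu(k-1))$. The envelope $f_t$ has condition number $k$ and the same minimizer as $f$. Run $\textsc{ProxSample}(z,t)$ with $b=a+\eta$ and $G=\wg f/(1-a)$. Here $\kappa'\le1+k/50\le k$, and $Q_a(G,g)\le0$.

Let $\xi$ be the proximal point of $z$, $u=\nabla f_t(z)$ and $w=(\bar x-\xi)/t$. Then $\rho=\bar G-u+w$. Averaging $\ip{g-u}{x-\xi}\ge0$ gives $\ip{\bar g-u}w\ge-\psi/t$. Hence
\[
\|\bar G-\bar g\|^2+\|\rho\|^2-\|\bar G-u\|^2=\|\bar G-\bar g+w\|^2+2\ip{\bar g-u}w\ge-\frac{2\psi}t.
\]
Now \eqref{eq:P1} with $c=a$ gives $Q_b(\bar G,u)\le0$. By \eqref{eq:Q1}, $(1-b)\bar G$ is an answer of level $\sqrt b$ for $f_t$ at $z$. With $T(k,\sqrt b)$ such answers we halve the distance to $x^*$.
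\end{proof}

Let $\beta$ be small and $\ell=\log(1/\beta)$. Put $J=\lfloor\ell/(3\log C_0)\rfloor$. Let $k$ satisfy $J\ell/6\le\log k\le J\ell/3$, so that $B=k^{1/J}\in[\beta^{-1/6},\beta^{-1/3}]$.

Consider a problem with condition number $k$ and level $2\beta$. Apply Lemma~\ref{lem:cheap} $J$ times, each time to the envelope obtained before. This is allowed because $2\beta C_0^JB\le2\beta^{1/3}\le1$. We get an oracle of level at most $2\beta^{2/3}$ for an envelope $f_t$ with $t\ge B^J/L=1/\mu$. Its condition number is at most $2$, so two gradient steps halve the distance to $x^*$. Therefore
\[
\log T(k,2\beta)\le\log\big(2(C\sqrt B\,\ell)^J\big)=\tfrac12\log k+O(\ell\log\ell).
\]

Every large $\kappa$ equals $k^{2^j}$ for some $j$ and some $k$ in the above range. Apply Lemma~\ref{lem:square} $j$ times, with the squared levels $a_i=\beta^2(1+2^{-i})$ and the gaps $\eta_i=a_i-a_{i+1}$. The $i$-th prefactor has logarithm $O(\ell+i)$, so
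\[
2^{-j}\log T(\kappa,\beta)\le\log T(k,2\beta)+\sum_{i\ge0}2^{-i-1}O(\ell+i)\le\tfrac12\log k+O(\ell\log\ell).
\]
Dividing by $\log k\asymp\ell^2$ proves (c). \qed

\end{document}
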